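# AN OPEN-LOOP AVERAGING METHOD FOR STOCHASTIC APPROXIMATIONS WITH DISCONTINUOUS DYNAMICS, CONSTRAINTS, AND NON-MARKOV STATE DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION and ABSTRACT

In many applications of the Robbins–Monro procedure [1], the iterates act on the system which produces the data. Kushner [2], building on [3,4], treated such state dependent noise together with discontinuous dynamics and constraints. His method is to condition on the past, freeze the parameter, and sum the conditional expectations of the resulting Markov process.

Much of the later theory also rests on the frozen process. One uses either its invariant measures and a tightness hypothesis [5,6], or regular solutions of its Poisson equation [7–10]. See [11] for recent concentration bounds in the Markov case, and [12,13] for non-Markov models.

This paper gives a method which uses no frozen process. The algorithm is

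$$X_{k+1}=X_k+a_kh_k(X,\xi),\qquad X_k\in R^r, \tag{1.1}$$

or, with $\pi_G$ a nearest point map onto a closed set $G$,

$$X_{k+1}=\pi_G\big(X_k+a_kh_k(X,\xi)\big). \tag{1.2}$$

Both $h_k$ and the conditional law of $\xi_k$ may depend on the entire past of the iterates and of the noise, and $h_k$ may be discontinuous.

Suppose that the loop is cut and the system is driven by a deterministic sequence $x=(x_k)$, which we call a *schedule*. Suppose that the updates then concentrate about a mean response $\bar h_k(x)$. Can the random sequence $X$ be substituted for $x$, although $X$ is selected by the noise itself?

We show that it can, under three conditions:

- The law of the noise depends on the parameter with bounded information (A1).
- Under every schedule, the updates are uniformly sub-Gaussian about $\bar h_k(x)$ (A2).
- The oscillations of $h_k$ in $x$ obey a similar bound (A3).

For small, regularly decreasing or constant gains and square integrable updates, the closed-loop errors $h_k(X,\xi)-\bar h_k(X)$ of (1.1) then satisfy the same cumulative bound as white noise, up to an absolute constant (Theorem 1). If $\sum a_k^2<\infty$, these errors are asymptotically negligible w.p.1 (Theorem 2). No Markov property, stationarity, mixing rate, or boundedness of the iterates is assumed.

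What remains is a deterministic recursion. If the mean response has fading memory, at any rate, the usual ODE governs the bounded paths. Otherwise the limit can be an equation with memory.

For bounded updates, the results extend to (1.2) with smooth nondegenerate constraints, convex or not. The errors are negligible for every closed $G$ if $\sum a_k^{5/3}<\infty$ (Theorem 3).

Among the gains $k^{-\gamma}$, the condition $\sum a_k^2<\infty$ is exact. For each $0<\gamma\le 1/2$ there is a bounded noise which satisfies (A1)–(A3) and averages out w.p.1 under every schedule, and for which the algorithm w.p.1 fails to converge (Theorem 5).

The proof codes the iterates by a predictive quantizer. Its output is one of countably many schedules, so open-loop estimates apply at a price in relative entropy. That price depends on the size of the closed-loop noise, which is in turn bounded by the price. On short time intervals this pair of inequalities can be solved.

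The entropy inequality is that of Donsker and Varadhan; see [14]. Its use to control selection bias is due to [15,16], and discretization of the slow motion is familiar from large deviations for averaging [17]. To my knowledge, the self-bounding estimate and the resulting reduction to open loop are new.

Section 2 treats (1.1) and Section 3 treats (1.2). Section 4 verifies the conditions for two classes of noise, and Section 5 contains the examples.

## 2. THE BASIC INEQUALITY AND w.p.1 CONVERGENCE FOR (1.1)

**Assumptions.** The set $G$ is closed, $\pi_G$ is Borel, and $X_0\in G$ is fixed. For (1.1), $G=R^r$. Schedules take values in $G$, and $x^k=(x_0,\dots,x_k)$.

The noise takes values in a standard Borel space. Given the past, $\xi_k$ has the law $p_k(\cdot\mid\xi^{k-1},X^k)$, where $p_k$ is a Borel kernel. The update $h_k(x,\xi)$ is a Borel function of $(x^k,\xi^k)$. Thus $X_k$ is a function of $\xi^{k-1}$.

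Write $P,E$ for the closed loop, and $P^x,E^x$ for the noise generated by the kernels $p_k(\cdot\mid\xi^{k-1},x^k)$. Relative entropy is denoted by $D$, and transposition by a prime. For a horizon $n$, let $\|\lambda\|^2=\sum_{k<n}|\lambda_k|^2$.

Constants $C$ depend only on $G$, and are absolute when $G=R^r$. Constants $K$ may depend on all the data, but not on the horizon.

In (A1)–(A3), the numbers $\tau>0$, $I>0$ and $K_0\ge0$ are fixed. The conditions hold for all $n$ and all schedules.

**A1.** *For every noise path,*
$$\sum_{k<n}D\big(p_k(\cdot\mid\xi^{k-1},x^k)\,\big\|\,p_k(\cdot\mid\xi^{k-1},y^k)\big)\le I\|x-y\|^2 .$$

**A2.** *There are Borel functions $\bar h_k(x)$ of $x^k$ such that, for all deterministic $\lambda_k\in R^r$,*
$$E^x\exp\sum_{k<n}\lambda_k'\,[h_k(x,\xi)-\bar h_k(x)]\le\exp\big(\tau\|\lambda\|^2/2+K_0\big).$$

**A3.** *For each deterministic sequence $d_k\ge0$ there are Borel functions $\omega_k(x,d,\cdot)$ of $\xi^k$ such that $|h_k(y,\xi)-h_k(x,\xi)|\le\omega_k(x,d,\xi)$ whenever $|y_j-x_j|\le d_j$ for all $j\le k$. For all deterministic $\mu_k\ge0$,*
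$$E^x\exp\sum_{k<n}\mu_k\,\omega_k(x,d,\xi)\le\exp\big(\tau\|\mu\|^2/2+I\|d\|^2+K_0\big).$$

**A4.** *$a_k>0$ and $0\le 1/a_{k+1}-1/a_k\le A$. Also, $E|h_k(X,\xi)|^2<\infty$ for each $k$.*

**Remark.** Condition (A1) is a bound of Fisher information type. Condition (A3) allows jumps in $h_k$, and asks in effect that a jump within distance $d$ have probability $O(d)$. The gains $a(k+1)^{-\gamma}$, $0\le\gamma\le1$, satisfy (A4).

These conditions do not contain those of [2] or [7]. They exclude heavy tails, and also kernels which are mutually singular for different $x$, unless that dependence can be moved into $h_k$.

Fix $T>0$ and divide time into blocks $[n_b,n_{b+1})$ by
$$n_0=0,\qquad \alpha_b=a_{n_b},\qquad l_b=\lceil T/\alpha_b\rceil,\qquad n_{b+1}=n_b+l_b .$$
Let $\sum_{(b)}$ denote summation over block $b$, and define
$$\delta_b^2=\tau\alpha_b^2l_b,\qquad \Delta_b=\max_{n_b<j\le n_{b+1}}\Big|\sum_{k=n_b}^{j-1}a_k[h_k(X,\xi)-\bar h_k(X)]\Big| .$$
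If $\alpha_b\le T$ and $AT\le1/2$, then (A4) gives
$$T\le\alpha_bl_b\le2T,\qquad \alpha_{b+1}\ge\alpha_b/2,\qquad\delta_{b+1}\ge\delta_b/2. \tag{2.1}$$

**Theorem 1.** *Assume (A1)–(A4) for (1.1). There are absolute constants $c_0>0$ and $C$ such that, if $a_0\le T\le c_0/(A+\sqrt{\tau I})$, then for every $B\ge1$,*
$$\sum_{b<B}E\,\Delta_b^2/\delta_b^2\le C\,(rB+K_0). \tag{2.2}$$
*If $a_0\le T$ is replaced by $a_k\to0$, then (2.2) holds with a constant $K$ added on the right.*

**Remark.** For independent Gaussian errors with variance $\tau$ in each coordinate, every term on the left is of order $r$. So the order of (2.2) cannot be improved.

The proof uses three lemmas, which hold for every closed $G$.

**Lemma 1.** *For any two schedules, $\|\bar h(x)-\bar h(y)\|^2\le18\tau\,(I\|x-y\|^2+K_0)$, where $\bar h(x)$ stands here for the sequence $(\bar h_k(x))$.*

**Proof.** Put $d_k=|x_k-y_k|$. Then
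$$\lambda_k'[\bar h_k(y)-\bar h_k(x)]\le\lambda_k'[\bar h_k(y)-h_k(y,\xi)]+|\lambda_k|\,\omega_k(x,d,\xi)+\lambda_k'[h_k(x,\xi)-\bar h_k(x)].$$
By (A1) and the chain rule for relative entropy, $D(P^y\|P^x)\le I\|d\|^2$ on the first $n$ coordinates. Recall the entropy inequality [14]
$$E_P\phi\le D(P\|Q)+\log E_Qe^{\phi}. \tag{2.3}$$
Sum over $k<n$ and apply $E^y$. Use Jensen's inequality and (A2) on the first sum, and (2.3) with (A3) and (A2) on the other two. This gives
$$\sum_{k<n}\lambda_k'[\bar h_k(y)-\bar h_k(x)]\le3\big(\tau\|\lambda\|^2/2+I\|d\|^2+K_0\big).$$
Take $\lambda_k=[\bar h_k(y)-\bar h_k(x)]/3\tau$. Q.E.D.

Fix $n=n_B$. A *coding* consists of a countable set of words $\sigma$ and a random word $\hat\sigma$ which is a Borel function of $\xi^{n-1}$. Each word carries a schedule $x(\sigma)$, radii $d_k(\sigma)\ge0$, and a length $\ell(\sigma)\ge0$. With $\hat X=x(\hat\sigma)$ and $\hat d=d(\hat\sigma)$, we require
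$$\sum_\sigma e^{-\ell(\sigma)}\le1,\qquad |X_k-\hat X_k|\le\hat d_k,\qquad \hat X_k\text{ is a function of }\xi^{k-1}.$$
The radii are allowed to anticipate the noise. The *cost* of the coding is
$$\Theta=K_0+E\,\ell(\hat\sigma)+I\,E\|\hat d\|^2 .$$

**Lemma 2.** *Let $F(\sigma,\cdot)\ge0$ be Borel functions of $\xi^{n-1}$ such that, for every word,*
$$E^{x(\sigma)}e^{F(\sigma,\xi)}\le\exp\big(R+K_0+I\|d(\sigma)\|^2\big).$$
*Then $EF(\hat\sigma,\xi)\le R+2\Theta$.*

**Proof.** We can suppose that $\Theta<\infty$. Let $Q$ be the law of $\xi^{n-1}$ generated by the kernels $p_k(\cdot\mid\xi^{k-1},\hat X^k)$. By the chain rule and (A1), $D(P\|Q)\le IE\|\hat d\|^2$.

Fix $\sigma$. The event $\{\hat X^k=x^k(\sigma)\}$ depends only on $\xi^{k-1}$, and on it the $k$-th kernels of $Q$ and $P^{x(\sigma)}$ coincide. By induction on $k$, the two measures agree on subsets of $\{\hat X^{n-1}=x^{n-1}(\sigma)\}$, hence on subsets of $\{\hat\sigma=\sigma\}$.

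Therefore $\phi=F(\hat\sigma,\xi)-R-K_0-I\|\hat d\|^2-\ell(\hat\sigma)$ satisfies $E_Qe^\phi\le\sum_\sigma e^{-\ell(\sigma)}\le1$. Now apply (2.3). Q.E.D.

Let $\hat\Delta_b$ be defined as $\Delta_b$ was, with $\bar h_k(\hat X)$ in place of $\bar h_k(X)$.

**Lemma 3.** *For every coding,*
$$E\sum_{b<B}(\hat\Delta_b^2+\Delta_b^2)/\delta_b^2\le C(\Theta+rB).$$

**Proof.** For a word $\sigma$, put $\eta_k=h_k(x(\sigma),\xi)-\bar h_k(x(\sigma))$ and $\omega_k=\omega_k(x(\sigma),d(\sigma),\xi)$. Under $E$, these are evaluated at $\sigma=\hat\sigma$.

Let $2^p$ be the least power of two with $2^p\ge l_b$. For $0\le j\le p$, cut block $b$ from the left into at most $2^j$ intervals of length $2^{p-j}$, the last possibly shorter. These are the intervals of level $j$. Each such interval $J$ satisfies
$$\tau\sum_Ja_k^2\le s_b^2:=2^{1-j}\delta_b^2 .$$
Let $M_{bj}$ be the largest value of $|\sum_Ja_k\eta_k|/\delta_b$ at level $j$, with $M_{bj}=0$ for $j>p$.

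Fix $j$, and choose one interval $J_b$ of level $j$ in each block (the empty set if there is none). Put $S_b=\sum_{J_b}a_k\eta_k$. Let $g_b$ be independent standard Gaussian vectors in $R^r$. By (A2),
$$E^{x(\sigma)}\exp\sum_b\frac{|S_b|^2}{4s_b^2}=E_gE^{x(\sigma)}\exp\sum_b\frac{g_b'S_b}{\sqrt2\,s_b}\le e^{K_0}E_g\exp\sum_b\frac{|g_b|^2}{4}=e^{K_0}2^{rB/2}.$$
There are at most $2^{jB}$ choices of the intervals. So Lemma 2 applies to $F=2^{j-3}\sum_bM_{bj}^2$ with $R=(j+r)B$, and
$$E\sum_bM_{bj}^2\le2^{3-j}\big((j+r)B+2\Theta\big).$$
Every initial segment of a block is a disjoint union of at most one interval of each level. Its sum is therefore bounded by $\delta_bM_b$, where $M_b=\sum_jM_{bj}$. Minkowski's inequality gives $E\sum_bM_b^2\le C(\Theta+rB)$.

Next let $\Omega_b=\sum_{(b)}a_k\omega_k/\delta_b\ge0$. For scalar standard Gaussian $g_b$,
$$\exp(\Omega_b^2/4)\le E_g\exp(|g_b|\Omega_b/\sqrt2).$$
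The same computation, with (A3), gives $E\sum_b\Omega_b^2\le4(B+2\Theta)$. Since $\hat\Delta_b\le\delta_b(M_b+\Omega_b)$, the bound for $\hat\Delta_b$ follows.

Finally, by Schwarz's inequality and Lemma 1,
$$\sum_b(\Delta_b-\hat\Delta_b)^2/\delta_b^2\le\tau^{-1}\sum_{k<n}|\bar h_k(X)-\bar h_k(\hat X)|^2\le18(I\|\hat d\|^2+K_0).$$
Q.E.D.

**Proof of Theorem 1.** We construct a coding of cost at most $C(rB+K_0)$. The map $\pi_G$, here the identity, is retained for use in Section 3.

Set $\check X_0=X_0$. Given the prediction $\check X_b$, let $Z_b$ be a point of the integer lattice nearest to $(X_{n_b}-\check X_b)/\delta_b$, with ties broken by a fixed rule. Put
$$\hat X_{n_b}=\pi_G(\check X_b+\delta_bZ_b),\qquad\text{so that}\qquad|\hat X_{n_b}-X_{n_b}|\le\sqrt r\,\delta_b .$$
Within the block, use the noise-free recursion
$$\hat X_{k+1}=\pi_G\big(\hat X_k+a_k\bar h_k(\hat X)\big).$$
The value which it produces at time $n_{b+1}$ is called $\check X_{b+1}$, and is corrected as above to give $\hat X_{n_{b+1}}$.

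Let $\delta_bw_b$ be the largest of $|X_{n_{b+1}}-\check X_{b+1}|$ and the $|X_k-\hat X_k|$ in block $b$. Put $N_b=\lfloor w_b\rfloor+1$, and $\hat d_k=N_b\delta_b$ in block $b$.

The word is $(Z_b,N_b)_{b<B}$. It determines $\hat X$ and $\hat d$, and $\hat X_k$ is a function of $\xi^{k-1}$. Give it the length
$$\ell=\sum_{b<B}\big(|Z_b|_1+N_b+r\big),$$
where $|\cdot|_1$ is the sum of the absolute values of the coordinates. Since $\sum_{i=-\infty}^{\infty}e^{-|i|}<e$ and $\sum_{i\ge1}e^{-i}<1$, this is a coding.

Let $W=E\sum_{b<B}w_b^2$. By Lemma 1 each $\bar h_k$ grows at most linearly, so (A4) and induction show that $W<\infty$. Subtracting the two recursions gives, with $\kappa=1$,
$$w_b\le\kappa\big(\sqrt r+\hat\Delta_b/\delta_b\big). \tag{2.4}$$
Hence, by Lemma 3,
$$W\le C(\Theta+rB). \tag{2.5}$$

We now bound $\Theta$ in terms of $W$. We have $Z_0=0$ and, by (2.1), $|Z_{b+1}|_1\le2\sqrt r\,w_b+r/2$. Thus
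$$E\ell\le3\sqrt{rBW}+3rB .$$
Also,
$$I\,E\|\hat d\|^2=\tau I\sum_{b<B}(\alpha_bl_b)^2EN_b^2\le8\tau IT^2(W+B)\le8c_0^2(W+B).$$
Substituting in (2.5),
$$W\le C\big(K_0+rB+\sqrt{rBW}+c_0^2W\big).$$
For small $c_0$, this yields $W\le C(K_0+rB)$, and then $\Theta\le C(K_0+rB)$. Lemma 3 gives (2.2).

If only $a_k\to0$, finitely many blocks have $\alpha_b>T$. They, and the lattice point which follows them, contribute to $W$ and $\Theta$ a finite amount which is bounded in $B$. The other blocks are estimated as before. Q.E.D.

To obtain an ODE, we need a condition on the mean response alone. It involves no rate.

**A5.** *There is a locally Lipschitz function $\bar h(\cdot)$ on $G$ with the following property. For each bounded schedule $x$, the sequence $\bar h_k(x)$ is bounded. If also $x_{k+1}-x_k\to0$, then $\bar h_k(x)-\bar h(x_k)\to0$.*

Write $t_n=\sum_{k<n}a_k$. By (A4), $t_n\to\infty$.

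**Theorem 2.** *Assume (A1)–(A4) for (1.1), and let $\sum a_k^2<\infty$. Then w.p.1, for every $t<\infty$,*
$$\lim_{n\to\infty}\ \max_{j>n:\ t_j-t_n\le t}\Big|\sum_{k=n}^{j-1}a_k[h_k(X,\xi)-\bar h_k(X)]\Big|=0. \tag{2.6}$$
*If (A5) also holds, then for almost every path on which $\{X_n\}$ is bounded, the limit set is compact, connected, invariant and internally chain recurrent for $\dot x=\bar h(x)$. In particular, if this ODE has a globally asymptotically stable point, then $X_n$ converges to it on those paths.*

**Proof.** Take $T$ as in Theorem 1. We have $\delta_b^2\le K\alpha_b$, the $\alpha_b$ are nonincreasing, and the sums in (2.2) are at most $KB$. Summation by parts gives
$$\sum_bE\Delta_b^2\le K\sum_b\alpha_b .$$
The right side is finite, since $\sum_{(b)}a_k^2\ge T\alpha_b/4$ for large $b$. Hence $\Delta_b\to0$ w.p.1. Since $\sum_{(b)}a_k\ge T/2$ for large $b$, (2.6) follows.

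On a bounded path, (2.6) and the first part of (A5) give $X_{k+1}-X_k\to0$. The second part, applied to that path, gives $\bar h_k(X)-\bar h(X_k)\to0$. So the path solves a recursion with field $\bar h$, one error which tends to zero, and one error which satisfies the Kushner–Clark condition (2.6). By [18, Theorem 1.2], the limit set of any bounded solution of such a recursion has the stated properties. Q.E.D.

Theorem 1 also gives finite-time bounds.

**Corollary.** *Assume (A1)–(A4) for (1.1), with $a_k\equiv a$. Let $H\ge0$ have an $L$-Lipschitz gradient $H_x$, and put $\beta_k=\bar h_k(X)+H_x(X_k)$. Let $\Lambda=L+\sqrt{\tau I}$, and let $T=c/\Lambda$ for a sufficiently small absolute constant $c$. If $a\le T$ and $n$ is a multiple of $\lceil T/a\rceil$, then*
$$\frac1n\sum_{k<n}E|H_x(X_k)|^2\le C\Big[\frac{H(X_0)}{an}+r\tau\Lambda a+\frac{\tau K_0}{n}+\frac1n\sum_{k<n}E|\beta_k|^2\Big].$$

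**Proof.** Put $l=\lceil T/a\rceil$, $s=al$, $\Gamma_b=\Delta_b+a\sum_{(b)}|\beta_k|$ and $u_b=|H_x(X_{n_b})|$. Let $\rho_b$ be the maximum of $|X_k-X_{n_b}|$ over $n_b\le k\le n_{b+1}$. Then $\rho_b\le\Gamma_b+s(u_b+L\rho_b)$, so $\rho_b\le2\Gamma_b+2su_b$. Since $Ls$ is small,
$$H(X_{n_{b+1}})-H(X_{n_b})\le-su_b^2+u_b(\Gamma_b+sL\rho_b)+L\rho_b^2/2\le-su_b^2/2+C\Gamma_b^2/s .$$
Also $\sum_{(b)}|H_x(X_k)|^2\le Cl(u_b^2+\Gamma_b^2/s^2)$. Summing,
$$\sum_{k<n}|H_x(X_k)|^2\le C\Big[H(X_0)/a+\tau\sum_b\Delta_b^2/\delta_b^2+\sum_{k<n}|\beta_k|^2\Big].$$
Apply (2.2), with $B\le na/T$. Q.E.D.

The first two terms are those of the bound in [19] for independent noise of total variance $r\tau$ and smoothness constant $\Lambda$.

## 3. THE PROJECTED ALGORITHM

The proof of Theorem 1 used the absence of constraints only in (2.4). We recover that inequality under the following condition.

**A6.** *The set $G=\{x:q_i(x)\le0,\ i=1,\dots,m\}$ is compact, the $q_i$ have locally Lipschitz gradients, and at each point of $G$ the gradients of the active constraints are linearly independent.*

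For polyhedra, the next lemma is the known Lipschitz property of the Skorokhod map [20,21]. The auxiliary function in the proof is adapted from that theory.

**Lemma 4.** *Under (A6) there are $\kappa,\rho>0$, depending only on $G$, with the following property. Let $x_0,y_0\in G$, $x_{k+1}=\pi_G(x_k+u_k)$ and $y_{k+1}=\pi_G(y_k+v_k)$ for $k<n$, where $\sum_{k<n}(|u_k|+|v_k|)\le\rho$. Then*
$$\max_{k\le n}|x_k-y_k|\le\kappa s^*,\qquad s^*=|x_0-y_0|+\max_{j\le n}\Big|\sum_{k<j}(u_k-v_k)\Big| .$$

**Proof.** Each projection moves its argument by at most the length of the step. So the two paths have total length at most $2\rho$. If $|x_0-y_0|\ge\rho$, the claim holds with $\kappa=3$. Otherwise both paths lie within $3\rho$ of $x_0$.

Retain only the constraints which are active at some point of $G$ in this ball. Let $N(x)$ be the matrix of their gradients, and let $\nu_i$ be the columns of $N(x_0)$. By compactness and (A6), there is a $\theta>0$, depending only on $G$, such that for small $\rho$ we have $|N(x)c|\ge\theta|c|$ throughout the ball.

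By the multiplier rule,
$$x_k+u_k-x_{k+1}=N(x_{k+1})\lambda_k,$$
where $\lambda_k\ge0$, and $\lambda_{ki}=0$ unless $q_i(x_{k+1})=0$. Moreover $\sum|\lambda_k|\le C\rho$. Let $\mu_k$ be the multipliers for $y$. Define
$$e_j=x_j-y_j,\qquad U_j=\sum_{k<j}(\lambda_k-\mu_k),\qquad z_j=N(x_0)U_j .$$
Let $e^*$ and $z^*$ be the maxima of $|e_j|$ and $|z_j|$, and put $\varepsilon=s^*+\rho(e^*+z^*)$. We can suppose that $\varepsilon>0$.

We have
$$e_j=e_0+\sum_{k<j}(u_k-v_k)-\sum_{k<j}[N(x_{k+1})-N(y_{k+1})]\lambda_k-\sum_{k<j}N(y_{k+1})(U_{k+1}-U_k).$$
The middle sum is at most $C\rho e^*$ in norm. After summation by parts, the last sum differs from $z_j$ by at most $C\rho z^*$. Also $q_i(x_j)-q_i(y_j)$ differs from $\nu_i'e_j$ by at most $C\rho e^*$. Therefore, for some $C_1$,
$$|e_j+z_j|\le C_1\varepsilon,\qquad|q_i(x_j)-q_i(y_j)+\nu_i'z_j|\le C_1\varepsilon. \tag{3.1}$$

Write $z_j-z_{j-1}=\sum_ic_i\nu_i$, where $c=\lambda_{j-1}-\mu_{j-1}$. If $c_i>0$, then $q_i(x_j)=0\ge q_i(y_j)$, and symmetrically if $c_i<0$. So (3.1) gives
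$$c_i\,\nu_i'z_j\le0\quad\text{whenever}\quad|\nu_i'z_j|>C_1\varepsilon. \tag{3.2}$$

For a set $J$ of retained indices, let $P_J$ be the projection onto the orthogonal complement of $\{\nu_i:i\in J\}$. Let $C_2$ bound the $|\nu_i|$. Define numbers $R_l$ and a function $V$ by
$$R_0=0,\qquad\theta\sqrt{R_{l+1}-R_l}=C_2\sqrt{R_l}+2C_1\varepsilon,\qquad V(z)=\max_J\big(|P_Jz|^2+R_{|J|}\big).$$
We claim that $V(z_j)\le V(z_{j-1})$.

Let $J$ attain the maximum at $z_j$, and put $l=|J|$ and $p=P_Jz_j$. Comparison with the empty set gives $|z_j-p|^2\le R_l$. For $i\notin J$, comparison with $J\cup\{i\}$ gives
$$(\nu_i'p)^2\ge|P_J\nu_i|^2(R_{l+1}-R_l)\ge\theta^2(R_{l+1}-R_l).$$
Thus $\nu_i'z_j$ has the sign of $\nu_i'p$, and exceeds $C_1\varepsilon$ in absolute value. By (3.2), $c_i\nu_i'p\le0$. For $i\in J$, we have $\nu_i'p=0$. Hence $p'(z_j-z_{j-1})\le0$. It follows that $|P_Jz_{j-1}|\ge|p|$, which proves the claim.

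Consequently $|z_j|^2\le V(0)\le C\varepsilon^2$. With (3.1), this gives $e^*+z^*\le Cs^*+C\rho(e^*+z^*)$. Take $\rho$ small. Q.E.D.

Let $\bar\pi(\bar h(x))$ denote the projection of $\bar h(x)$ onto the tangent cone of $G$ at $x$.

**Theorem 3.** *Assume (A1)–(A4) for (1.2), and let $|h_k|\le h_0$ and $|\bar h_k|\le h_0$.*

*(a) Under (A6), Theorem 1 holds with constants depending only on $G$, provided that $T\le c_0/(A+h_0+\sqrt{\tau I})$. If $\sum a_k^2<\infty$, then (2.6) holds w.p.1.*

*(b) For every closed $G$, (2.6) holds w.p.1 if $\sum a_k^{5/3}<\infty$.*

*(c) Assume the conditions for (2.6) in (a) or in (b), and also (A5). In case (b), let $G$ satisfy (A6) with gradients which need only be continuous. Interpolate $X_n$ at the times $t_n$. Then w.p.1 every locally uniform limit of the shifts of this path, as the shift tends to infinity, solves $\dot x=\bar\pi(\bar h(x))$.*

**Proof.** (a) In a block with $\alpha_b\le T$, the unprojected steps of $X$ and $\hat X$ have total length at most $4h_0T\le\rho$. So Lemma 4 gives (2.4). The rest of the proofs of (2.2) and (2.6) is unchanged.

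(b) We use a cruder coding, which needs only $|X_{k+1}-X_k|\le2h_0a_k$. Let
$$k_0=0,\qquad\varepsilon_i=a_{k_i}^{1/3},\qquad k_{i+1}=k_i+\lceil\varepsilon_i^{-2}\rceil .$$
Let $Z_i$ be a lattice point nearest to $X_{k_i}/\varepsilon_i$. On $[k_i,k_{i+1})$, put $\hat X_k=\pi_G(\varepsilon_iZ_i)$. We can take $\hat d_k=K\varepsilon_i$ there, so each such interval contributes at most $K$ to $\|\hat d\|^2$.

By (A4), the ratios $\varepsilon_{i-1}/\varepsilon_i$ are bounded. Hence, given $Z_{i-1}$, there are at most $K$ possible values of $Z_i$. Give every possible word the same length, namely the logarithm of their number. The cost is then at most $K$ times the number of intervals, so
$$\Theta\le K\sum_{k<n}a_k^{2/3}.$$
Fix $T$ with $AT\le1/2$. Lemma 3 bounds the left side of (2.2) by $K\sum_{k<n_B}a_k^{2/3}$. Summation by parts gives $\sum_bE\Delta_b^2\le K\sum_ka_k^{5/3}$, and (2.6) follows as before.

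(c) By (A5), $\bar h_k(X)-\bar h(X_k)$ is bounded and tends to zero. The projection theorem [3, Theorem 5.3.1] gives the conclusion for a continuous field, continuously differentiable constraints with independent active gradients, a bounded vanishing error, and an error satisfying (2.6). Q.E.D.

## 4. TWO CLASSES OF STATE DEPENDENT NOISE

Conditions (A2) and (A3) follow from a Hoeffding inequality for the open-loop noise. This remains true when the observations are averaged or reused.

**B1.** *There is a $\tau_0$ such that, for all schedules and all bounded Borel real functions $f_k$,*
$$E^x\exp\sum_{k<n}[f_k(\xi_k)-E^xf_k(\xi_k)]\le\exp\Big(\frac{\tau_0}2\sum_{k<n}\sup|f_k|^2\Big).$$

**B2.** *The function $g(z,\xi)$ is Borel, with $|g|\le g_0$. For $z\in G$ and $d\ge0$ there is a Borel function $o(z,d,\cdot)\le2g_0$ which bounds $|g(y,\cdot)-g(z,\cdot)|$ for all $y\in G$ with $|y-z|\le d$. For all schedules and all $j$, $E^xo(z,d,\xi_j)\le Ld$.*

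**Theorem 4.** *Assume (A1), (B1) and (B2). Let $w_{kj}\ge0$, $j\le k$, be a matrix with row sums at most one and $\ell^2$ operator norm at most $w_0$, where $w_0\ge1$. Let*
$$h_k(x,\xi)=\sum_{j\le k}w_{kj}\,g(x_j,\xi_j)\qquad\text{or}\qquad h_k(x,\xi)=\sum_{j\le k}w_{kj}\,g(x_k,\xi_j). \tag{4.1}$$
*Then (A1)–(A3) hold with $\bar h_k(x)=E^xh_k(x,\xi)$, $K_0=0$ and $\tau=8\tau_0g_0^2w_0^2$, after $I$ is replaced by $\max(I,L^2w_0^2/\tau)$.*

**Proof.** We can write $\sum_k\lambda_k'h_k=\sum_jf_j(\xi_j)$, with $\sup|f_j|\le g_0\sum_kw_{kj}|\lambda_k|$. Then $\sum_j\sup|f_j|^2\le g_0^2w_0^2\|\lambda\|^2$, and (B1) gives (A2).

Define $\omega_k$ by replacing each $g(x_i,\xi_j)$ in (4.1) by $o(x_i,d_i,\xi_j)$. By the same argument, the centered sum $\sum\mu_k(\omega_k-E^x\omega_k)$ has exponential moment at most $\exp(\tau\|\mu\|^2/4)$. By (B2),
$$\sum_k\mu_kE^x\omega_k\le Lw_0\|\mu\|\,\|d\|\le\tau\|\mu\|^2/4+L^2w_0^2\|d\|^2/\tau .$$
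This gives (A3). Q.E.D.

**Markov noise.** Let $\xi_k$ have the law $p(\cdot\mid\xi_{k-1},x_k)$, with $\xi_{-1}$ fixed. Suppose that
$$D\big(p(\cdot\mid\xi,y)\,\|\,p(\cdot\mid\xi,z)\big)\le I|y-z|^2,$$
and that every product of $l$ of these kernels reduces the oscillation of functions by a factor of at least two. Then (A1) holds, and (B1) holds with $\tau_0=9l$.

The argument is standard; see [22]. Cut time into stretches of length $l$, and let $c_i$ be the sum of $\sup|f_k|$ over stretch $i$. Consider the Doob martingale of $\sum f_k(\xi_k)$ along the stretches. Given the past, its $i$-th increment ranges over an interval of length at most
$$2c_i+2\sum_{j>i}2^{-(j-i-1)}c_j .$$
The squares of these lengths sum to at most $36\sum c_i^2\le36\,l\sum\sup|f_k|^2$. Hoeffding's lemma gives (B1).

**Systems of finite gain.** Let $\psi_k$ be independent standard Gaussian vectors, and let
$$\xi_k=F_k(\xi^{k-1},x^k)+\psi_k . \tag{4.2}$$
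Suppose that, on every horizon, $\|F(\xi,x)-F(\xi,y)\|\le L_1\|x-y\|$. Suppose also that, for every schedule, the map $\psi\mapsto\xi$ is $L_2$-Lipschitz for $\|\cdot\|$. These are input-output stability conditions. The memory can be infinite, and no rate of forgetting is imposed.

Here (A1) holds with $I=L_1^2/2$, and (B1) holds with $\tau_0=2+2(1+L_2)^2$.

To see the latter, let $\tilde f_k(z)=Ef_k(z+\psi_0)$, which has Lipschitz constant at most $\sup|f_k|$. Put $v=\sum\sup|f_k|^2$. The centered sum in (B1) is $S_1+S_2$, where
$$S_1=\sum_k[f_k(\xi_k)-\tilde f_k(F_k)],\qquad S_2=\sum_k[\tilde f_k(F_k)-E^x\tilde f_k(F_k)] .$$
The first is a sum of martingale differences, and Hoeffding's lemma gives $E^xe^{2S_1}\le e^{2v}$. Since $F=\xi-\psi$, the second is a $(1+L_2)\sqrt v$-Lipschitz function of $\psi$. Gaussian concentration gives $E^xe^{2S_2}\le e^{2(1+L_2)^2v}$. Now use Schwarz's inequality.

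## 5. EXAMPLES

### 5a. An adaptive quantizer whose input responds to the scale

We take the quantizer of [23], in the first-order form analyzed in [2]. Let $G=[x_\ell,x_u]$ with $0<x_\ell<x_u$. Given thresholds $0=\rho_0<\dots<\rho_m=\infty$ and real numbers $\alpha,u_1,\dots,u_m$, use (1.2) with $h_k=g(X_k,\xi_k)$, where
$$g(z,\xi)=-\alpha z\log z+z\sum_iu_i\,1\{z\rho_{i-1}\le|\xi|<z\rho_i\}.$$

In [2] the signal is exogenous and comes from a finite dimensional Gauss–Markov model. Here let
$$\xi_k=F(\xi_{k-1},\xi_{k-2},\dots;\,x_k,x_{k-1},\dots)+\psi_k,$$
with $\xi_j=0$ and $x_j=x_\ell$ for $j<0$. Assume that $F$ is defined on the sequences with $\sum b_j|\zeta_j|<\infty$, and that
$$|F(\zeta;y)-F(\tilde\zeta;\tilde y)|\le\sum_{j\ge1}b_j|\zeta_j-\tilde\zeta_j|+\sum_{j\ge0}c_j|y_j-\tilde y_j|,\qquad b=\sum b_j<1,\quad\sum c_j<\infty .$$
The tails of the two series may decrease arbitrarily slowly.

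This is a system (4.2) with $L_1=\sum c_j$ and $L_2=1/(1-b)$. Since $\xi_j$ has a uniformly bounded density, (B2) holds with
$$o(z,d,\xi)=\min\Big(2g_0,\ Kd+K\sum_{0<i<m}1\big\{\big||\xi|-z\rho_i\big|\le d\rho_i\big\}\Big).$$

It remains to check (A5). Extend $\psi$ to negative times. For a constant scale $z$, contraction in $L^1$ gives a stationary causal solution $\xi_k(z)$, with $E|\xi_k(z)-\xi_k(y)|\le K|z-y|$. By Gaussian smoothing as in Section 4 and the bound on $o$, the function $\bar h(z)=Eg(z,\xi_0(z))$ is Lipschitz.

For a schedule $x$, the numbers $e_k=E|\xi_k-\xi_k(x_k)|$ are bounded, and
$$e_k\le\sum_jb_j\big(e_{k-j}+K|x_{k-j}-x_k|\big)+\sum_jc_j|x_{k-j}-x_k| .$$
If $x_{k+1}-x_k\to0$, dominated convergence gives $\limsup e_k\le b\limsup e_k$, so $e_k\to0$. By Gaussian smoothing again, $|\bar h_k(x)-\bar h(x_k)|\le g_0e_k$. Thus (A5) holds.

Theorem 3 now applies, for gains satisfying (A4) and $\sum a_k^2<\infty$. In one dimension, the iterates eventually pass a point where the projected field is nonzero in one direction only, so such a point cannot be a limit point. Hence $X_n$ converges w.p.1 to the set $\{z:\bar\pi(\bar h(z))=0\}$.

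### 5b. Reuse of all past observations

Take the Markov noise of Section 4, with $G=R^r$ and $g$ satisfying (B2). Let $\mu_y$ be the invariant law for the parameter $y$, and put $\bar g(z,y)=\int g(z,\xi)\,\mu_y(d\xi)$.

By Pinsker's inequality, the kernels are Lipschitz in total variation. Replacing them one at a time by the kernel at $x_j$ gives, uniformly in $z$,
$$|E^xg(z,\xi_j)-\bar g(z,x_j)|\le K2^{-j/l}+K\sum_{i\le j}2^{-i/l}|x_{j-i}-x_j|. \tag{5.1}$$
The same argument and (B2) show that $\bar g$ is Lipschitz.

Consider the algorithm which reevaluates every past observation at the current parameter:
$$X_{k+1}=X_k+\frac{a_k}{k+1}\sum_{j\le k}g(X_k,\xi_j).$$
By Hardy's inequality, Theorem 4 applies with $w_0=2$. Let $a_k=1/(k+1)$. By Theorem 2 and (5.1), w.p.1 the terms $g(X_k,\xi_j)$ can be replaced by $\bar g(X_k,X_j)$, with errors which are negligible in the sense of (2.6).

The weight $1/(k+1)$ equals $a_je^{-(t_k-t_j)}(1+o(1))$ as $j\to\infty$, uniformly in $k\ge j$. So, on almost every bounded path, each limit of the shifted interpolations solves
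$$\dot x(t)=\int_{-\infty}^te^{-(t-s)}\,\bar g\big(x(t),x(s)\big)\,ds .$$
Here the updates have memory on the time scale of the algorithm, and the limit is not the frozen equation $\dot x=\bar g(x,x)$.

**Remark.** For the ordinary update $h_k=g(X_k,\xi_k)$, Theorem 4 gives $\tau=72\,lg_0^2$. Suppose that $\bar g(z,z)=-H_x(z)$, with $H$ as in the Corollary, and that the gain is a constant $a$. By (5.1), $|\beta_k|\le K(a+2^{-k/l})$. For large $n$, the best choice of $a$ in the Corollary gives the bound
$$C\Big[H(X_0)\,r\,l\,g_0^2\,\big(L+g_0\sqrt{lI}\big)/n\Big]^{1/2}+O(1/n).$$
The function $g$ may be discontinuous, and no solution of a Poisson equation is used (compare [10]).

### 5c. The condition on the gains is sharp

Under a deterministic schedule, (A2) and the Borel–Cantelli lemma give the analog of (2.6) for gains of order $k^{-\gamma}$, for every $0<\gamma\le1$. Under feedback this fails when $\gamma\le1/2$. The noise below tests whether the parameter is responding to it, and becomes biased only when the test succeeds.

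**Theorem 5.** *Let $0<\gamma<1$, $a_k=(k+2)^{-\gamma}$ and $G=[-2,2]$. There is a system with bounded updates which satisfies (A1)–(A6) with $\bar h_k(x)=-x_k$, for which the projection never acts, and for which*
$$\limsup_{n\to\infty}\ n^{\max(0,\,\gamma-1/2)}\,|X_n|>0\qquad\text{w.p.1}.$$
*In particular, if $\gamma\le1/2$, then w.p.1 $X_n$ does not converge to the globally stable point of $\dot x=-x$.*

**Proof.** Let $X_0=0$ and $\xi_k=(\varepsilon_k,v_k)\in\{-1,1\}^2$. Given the past, the two signs are independent, with means $0$ and $x_k/4$. Put
$$h_k=-x_k+\varepsilon_k+\beta_k,$$
where $\beta_k\in[0,1]$ is the function of $\xi^{k-1}$ defined below. Since $a_k<1$, the iterates stay in $G$ without projection.

Let $N$ run over the sufficiently large powers of $4$. Put $M=\lceil N^\gamma\rceil$ and $B=\lfloor N/M\rfloor-1$. Let $J_1,\dots,J_{B+1}$ be consecutive intervals of length $M$, starting at time $2N$. For $i\le B$, set
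$$S_i=\sum_{J_i}\varepsilon_k,\qquad Y_i=\sum_{J_{i+1}}v_k .$$
With constants $c_1,C_1$ to be chosen, define the event
$$A_N=\Big\{\sum_iS_iY_i\ge c_1MB,\quad\sum_iY_i^2\le C_1MB\Big\}.$$
Put $c_2=c_1^2/(4C_1)$ and $\theta_N=\min(1,\sqrt{c_2B/M})$. Let $\beta_k=\theta_N1_{A_N}$ for $3N\le k<3N+M$, and let $\beta_k=0$ at all other times.

*Open loop.* The relative entropy of two laws of $v_k$ is at most their $\chi^2$ divergence, which is at most $|x_k-y_k|^2/12$. With $\omega_k=d_k$, conditions (A1) and (A3) hold for $\tau=3$ and $I=1/6$.

Under a schedule all the signs are independent, and so are the events $A_N$. Conditioning on the $v_k$ and using Hoeffding's inequality gives $P^x(A_N)\le e^{-2c_2B}$. Since $M\theta_N^2\le c_2B$,
$$E^xe^{\|\beta\|^2}\le\prod_N(1+e^{-c_2B})=:e^{2K_0}<\infty .$$
By $\lambda_k\beta_k\le(\lambda_k^2+\beta_k^2)/2$ and Schwarz's inequality,
$$E^x\exp\sum_k\lambda_k(\varepsilon_k+\beta_k)\le\exp(3\|\lambda\|^2/2+K_0).$$
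This is (A2). Conditions (A4)–(A6) are immediate.

*Closed loop.* In the rest of the proof, $c,C>0$ depend only on $\gamma$. For $N\le j<k\le4N$, put $\phi_{kj}=a_j\prod_{j<i<k}(1-a_i)$. Then
$$\sum_j\phi_{kj}\le1,\qquad\phi_{kj}\le C/M,\qquad\phi_{kj}\ge c/M\ \text{ if }k-j\le2M .$$
For $2N\le k\le4N$,
$$X_k=\sum_{j=N}^{k-1}\phi_{kj}(\varepsilon_j+\beta_j)+R_k, \tag{5.2}$$
where $R_k$ depends only on $X_N$, and $|R_k|\le2\exp(-cN^{1-\gamma})\le M^{-1/2}$.

Condition on $\xi^{N-1}$, and write $\|\cdot\|_4$ for the conditional $L^4$ norm. Since $\beta_j=0$ on $[N,3N)$, Khintchine's inequality gives $\|X_k\|_4\le CM^{-1/2}$ for $2N\le k\le3N$. It also gives $\|S_i\|_4\le C\sqrt M$. The $v_k-X_k/4$ are bounded martingale differences, so $\|Y_i\|_4\le C\sqrt M$. Moreover,
$$E[S_iY_i\mid\xi^{N-1}]=\frac14\sum_{k\in J_{i+1}}\sum_{j\in J_i}\phi_{kj}\ge2c_1M$$
for a constant $c_1>0$, which we now fix.

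Thus $\sum_iS_iY_i$ has conditional mean at least $2c_1MB$ and conditional $L^2$ norm at most $CMB$. By the Paley–Zygmund inequality, it is at least $c_1MB$ with conditional probability at least $2p$, for some $p>0$ independent of $N$. By Markov's inequality, we can fix $C_1$ so that $\sum_iY_i^2>C_1MB$ has conditional probability at most $p$. These choices do not depend on the values $\theta_N$.

So $P(A_N\mid\xi^{N-1})\ge p$. By the conditional Borel–Cantelli lemma, $A_N$ occurs infinitely often w.p.1.

Take $k=3N+M$ in (5.2). By Hoeffding's inequality and the Borel–Cantelli lemma, w.p.1 the contribution of the $\varepsilon_j$ is $O(\sqrt{\log N/M})$, which is $o(\theta_N)$. On $A_N$, the $\beta_j$ contribute at least $c\theta_N$. Since $\theta_N$ is of order $\min(1,N^{1/2-\gamma})$, the theorem follows. Q.E.D.

**Remark.** Truncating $x_k$ to $[-2,2]$ in the law of $v_k$ gives the same iterates for (1.1). For $1/2<\gamma<1$, Theorem 1 gives $E\Delta_b^2=O(n_b^{1-2\gamma})$, and the example attains this order along a subsequence. So a single block can carry a fixed fraction of the total allowed by (2.2).
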